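# On the Exponential Hardness of Learning One Hidden Layer Neural Networks with Exponentially Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to learn polynomial-size one hidden layer ReLU networks from standard Gaussian inputs in $\mathbb R^d$ with Gaussian label noise. If $n^5$-approximate GapSVP has no quantum algorithm running in time $2^{o(n)}$, the answer is $2^{\Theta(d)}$ at every noise level $2^{-\mathrm{poly}(d)}\le\sigma\le1$. Li, Zadik and Zampetakis proved super-polynomial hardness by a reduction whose approximation factor grows linearly with the number of samples and with $1/\sigma$. We remove both losses. We also show that the dependence on $\sigma$ is unavoidable for the single periodic neurons they use. These remain hard at noise $2^{-d^\eta}$ for every $\eta<1$, under the corresponding lattice assumption, and are learnable in polynomial time at noise $2^{-Cd}$.

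## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a polynomial-size ReLU network with one hidden layer. A learner sees independent pairs $(x,f(x)+\xi)$, where $x\sim N(0,I_d)$ and $\xi\sim N(0,\sigma^2)$, and must predict $f$ on a fresh input. Our algorithms achieve vanishing mean squared error (MSE). Our lower bounds apply even to *weak learning*, where the goal is to do slightly better than the best constant.

Li, Zadik and Zampetakis [LZZ24] ruled out polynomial-time weak learning at $\sigma=1/\mathrm{poly}(d)$, assuming that the lattice problem GapSVP is quantumly hard for all polynomial approximation factors. Their reduction floods the error of a Continuous Learning with Errors (CLWE) sample with label noise. For this to work on $m$ samples, the error must have size $O(\sigma/m)$. The resulting approximation factor is therefore at least of order $m/\sigma$.

This limits the method in two ways. Once $\log m\ge\sqrt{d\log d}$, block reduction achieves the factor $m$ in time $\mathrm{poly}(m)$, so the method cannot give lower bounds beyond $2^{\tilde O(\sqrt d)}$. Once $\sigma\le2^{-d}$, the LLL algorithm achieves the factor $1/\sigma$, so the method gives nothing. Indeed, [LZZ24] leave open whether exponentially small noise permits polynomial-time learning. We study the following question.

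> *How much time does it take to learn one hidden layer networks under Gaussian inputs, and how does the answer depend on the noise?*

### 1.1 Prior work

Bias-free networks of width $k$ can be learned to error $\varepsilon$ in time $(dk/\varepsilon)^{O(k)}$ [DK24], and in polynomial time if their output weights are positive [DDWZ26, Zhe26]. Lower bounds against correlational statistical queries appear in [DKKZ20, GGJ+20].

The lower bounds against all algorithms closest to ours start from CLWE [BRST21, GVV22]. Song, Zadik and Bruna [SZB21] proved that periodic neurons are hard to learn under small adversarial noise. Building on [AHSS17], they also gave an LLL-based algorithm for the cosine neuron that tolerates noise $\exp(-\tilde\Theta(d^3))$. The reduction of [LZZ24] makes the noise Gaussian, and its conclusion remains meaningful for $\sigma=2^{-d^\eta}$ with $\eta<1/2$.

Dependence on the number of samples is a familiar obstacle in cryptography, notably for learning with rounding [BGM+16]. Montgomery [Mon18], Kim [Kim20] and Qian [Qia26] avoid it by changing the function that produces the labels. Qian deduces polynomial-time hardness for networks with two hidden layers on a finite grid. The obstacle also disappears when the reduction may choose the input distribution, since it can then leave a margin [KS09, Tie24, Var26]. In our problem the input law, the noise law and the depth are all prescribed.

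### 1.2 Contribution

**Theorem 1.1** (Informal; see Theorems 3.1 and 3.2). *Let $2^{-\mathrm{poly}(d)}\le\sigma\le1$. Weakly learning polynomial-size one hidden layer networks at noise $\sigma$ in time $2^{o(d)}$ would give a $2^{o(n)}$-time quantum algorithm for $n^5$-GapSVP. Doing so in polynomial time would give a polynomial-time quantum algorithm for $\tilde O(n^{5/2})$-GapSVP. Conversely, these networks can be learned in time $2^{O(d)}$.*

The width of our hard networks grows linearly with $\log(1/\sigma)$, but the approximation factor is a fixed polynomial. To our knowledge, this is the first $2^{\Omega(d)}$ lower bound against all algorithms in this model, at any noise level. The upper bound adapts known techniques [BKW03, KMV08] and is included to show that the lower bound is optimal.

Our hard networks are sums of many triangle waves, whereas [LZZ24] use one. The next result shows how far one wave can go.

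**Theorem 1.2** (Informal; see Theorem 3.3). *Learning one triangle wave at noise $\sigma$ is at least as hard as $(\mathrm{poly}(d)/\sigma)$-GapSVP in dimension $d-1$. It is no harder than approximating the shortest vector within a factor $\sigma^{-\Omega(1)}/d$ in dimension $6d$.*

For one wave, the range $\eta<1/2$ of [LZZ24] thus extends to $\eta<1$, and hardness fails at $\sigma=2^{-Cd}$.

### 1.3 Organization

Section 2 collects definitions and the results we cite. Section 3 states the theorems and sketches the proofs. Section 4 generates samples of a periodic neuron without flooding, and Section 5 derives the lower bounds. Sections 6 and 7 give the two algorithms.

## 2. Preliminaries

### 2.1 Notations

Throughout, $d$ is sufficiently large, $C$ denotes a sufficiently large constant, and $\tilde O$ hides powers of $\log d$. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|\theta\|_{\mathbb T}$ is the distance from $\theta$ to $\mathbb Z$. The last standard basis vector is $\mathbf e_d$. Distances between distributions are in total variation.

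Let $g_\rho$ be the density of $N(0,\rho^2I)$. The density of $N(0,\rho^2)$ modulo 1 is
$$G_\rho(\theta)=\sum_{l\in\mathbb Z}g_\rho(\theta+l)=\sum_{j\in\mathbb Z}e^{-2\pi^2\rho^2j^2}e^{2\pi ij\theta}.$$
A procedure that may fail has *output sub-density* $p$ if it succeeds with output in a set $S$ with probability $\int_Sp$.

Put $\tau_0=\sqrt{\log d}$. For $\tau\ge\tau_0$ and $v\in\mathbb T^d$, the series above gives $\prod_iG_\tau(v_i)=1+o(1)$ uniformly. The procedure $\mathrm{Lift}_\tau(v)$ draws $z\in v+\mathbb Z^d$ with probability proportional to $g_\tau(z)$. It returns $z$ with probability $\frac12\prod_iG_\tau(v_i)$ and otherwise fails. Each $z$ is therefore returned with probability $\frac12g_\tau(z)$, and so
$$\text{if $v$ has density $p$, then $\mathrm{Lift}_\tau(v)$ has sub-density }\tfrac12\,p(z\bmod 1)\,g_\tau(z).\tag{2.1}$$
This is the Gaussian preimage sampling of [GVV22], made exact by a rejection step.

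### 2.2 Learning with Gaussian inputs

An algorithm *$\varepsilon$-weakly learns* a class at noise $\sigma$ if, for every $f$ in the class with $\mathrm{Var}f(x)\ge1/100$, it outputs with probability at least $2/3$ a hypothesis $h$ with
$$\mathbb E(h(x)-f(x))^2\le\mathrm{Var}f(x)-\varepsilon.$$
The variance condition excludes targets for which the task is impossible. The algorithm has *time* $T$ if $T$ bounds its running time, its number of samples, and the time to evaluate $h$. All parameters are assumed efficiently computable.

As usual, we describe reductions over the reals. A time-$T$ learner reads at most $T$ bits of any number, and $\mathrm{poly}(dT/\varepsilon)$ bits of working precision change its view with negligible probability.

### 2.3 Worst-case lattice problems

Let $\lambda_1$ be the length of a shortest nonzero vector of a lattice of dimension $n$. The problem $\Gamma$-GapSVP asks to distinguish $\lambda_1\le1$ from $\lambda_1>\Gamma$. The problem $\Gamma$-SVP asks for a nonzero lattice vector of length at most $\Gamma\lambda_1$. LLL achieves $\Gamma=2^{n/2}$ in polynomial time [LLL82]. Block reduction achieves $\Gamma=b^{O(n/b)}$ in time $2^{O(b)}$ times a polynomial [GN08, AKS01].

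The following assumption is used, for example, in [Tie24]; see also [Var26].

**Conjecture 2.1.** *For every polynomial $\Gamma$, no quantum algorithm solves $\Gamma(n)$-GapSVP in time $2^{o(n)}$.*

### 2.4 Learning with Errors (LWE)

**Definition 2.2.** Let $d=n+1$, let $q$ be a prime with $n\le q\le2^{\mathrm{poly}(n)}$, and put $M=\lceil3d\log_2q\rceil$. Let $\sqrt d\le\gamma\le E\le\mathrm{poly}(d)$. A *$(\gamma,E)$-LWE problem* asks to distinguish two distributions of $(A,b)\in\mathbb Z_q^{n\times M}\times\mathbb Z_q^M$.

- *Null:* $(A,b)$ is uniform.
- *Planted:* $b=A^\top s'+e$, where $A$ is uniform and independent of the integer vectors $(s',e)$. The secret $s=(s',1)\in\mathbb Z^d$ has an efficiently samplable law, $\|s\|\le\gamma$, and $\|e\|\le E$.

Solving the problem means distinguishing with advantage $1/\mathrm{poly}(d)$.

**Theorem 2.3.** *Let $q$ be as above.*

1. ([Reg09, PRS17, ACPS09]) *There is a $(\gamma,E)$-LWE problem with $\gamma=O(d)$ and $E=O(d\sqrt{\log q})$ to which $\tilde O(q\sqrt n)$-GapSVP in dimension $n$ reduces in quantum polynomial time.*
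2. ([Reg09], [BLP+13, Theorem 4.1]) *If $q=\mathrm{poly}(n)$, there is one with $\gamma=\sqrt d$ and $E=O(d^{3/2})$ to which polynomial-factor GapSVP in dimension $\lfloor n/(2\log_2q)\rfloor$ reduces in quantum polynomial time.*

Both statements start from decision LWE with Gaussian error whose width is three times the square root of the lattice dimension. The first draws the secret from the error distribution, and the second passes to a binary secret. We have rounded the errors to integers and discarded an event of probability $2^{-\Omega(n)}$ on which the norm bounds fail.

## 3. Main Results

We consider the networks
$$\mathcal F_k=\Big\{x\mapsto\sum_{i=1}^ka_i(\langle w_i,x\rangle+b_i)_+\ :\ |a_i|,\|w_i\|,|b_i|\le d^2\Big\}.$$
In all statements, $2^{-\mathrm{poly}(d)}\le\sigma\le1$.

**Theorem 3.1.** *Suppose that $\mathcal F_k$ is $\varepsilon$-weakly learnable at noise $\sigma$ in time $T$, where $T/\varepsilon=2^{o(d)}$. Put $t=\lceil C\log(dT/\varepsilon)\rceil$, and suppose that*
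$$k\ge C\,d\,t^{3/2}\sqrt{\log d}\,\log(2/\sigma).$$
*Then $\tilde O(d^{5/2}t^2)$-GapSVP in dimension $d-1$ has a quantum algorithm with running time $\mathrm{poly}(dT/\varepsilon)$.*

Since $t=o(d)$, the width $k=\lceil d^3\log(2/\sigma)\rceil$ always suffices, and the approximation factor is below $n^5$. Conjecture 2.1 for this one factor therefore rules out time $2^{o(d)}$. This is optimal.

**Theorem 3.2.** *If $k,1/\varepsilon\le\mathrm{poly}(d)$, then $\mathcal F_k$ can be learned to MSE $\varepsilon$, with probability $2/3$, in time $2^{O(d)}$.*

The *triangle wave* is the 1-periodic function with $\phi(\theta)=\theta$ on $[-\frac14,\frac14]$ and $\phi(\theta)=\frac12-\theta$ on $[\frac14,\frac34]$. It is odd and 1-Lipschitz. Let
$$\mathcal P=\{x\mapsto\phi(\langle w,x\rangle):1\le\|w\|\le d^2\}.$$

**Theorem 3.3.**

*(a) If $\mathcal P$ is $\varepsilon$-weakly learnable at noise $\sigma$ in time $T$, where $T/\varepsilon=2^{o(d)}$, then $(\mathrm{poly}(d)/\sigma)$-GapSVP in dimension $d-1$ has a quantum algorithm with running time $\mathrm{poly}(dT/\varepsilon)$.*

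*(b) If $\Gamma\ge1$ and $\sigma\le(d\Gamma)^{-40}$, then $\mathcal P$ can be learned to MSE $d^{-18}$, with probability $1-o(1)$, using $4d$ samples, polynomial time, and one call to a $\Gamma$-SVP oracle in dimension $6d$.*

With LLL, part (b) runs in polynomial time for $\sigma\le2^{-Cd}$. With block reduction it runs in time $2^{\tilde O(d^{1-\eta})}$ for $\sigma=2^{-d^\eta}$ and $0<\eta<1$. By part (a), lowering the exponent $1-\eta$ would beat block reduction on worst-case lattices.

### 3.1 Proof sketch and comparison with [LZZ24]

An LWE sample reveals a noisy value $c$ of the phase $\theta=\langle s,u\rangle \bmod 1$. The reduction of [LZZ24] outputs the label $\phi(c)+\xi$, whose law differs from the desired one by an inverse polynomial. We correct this difference up to an exponentially small error.

Near $c$, the likelihood ratio between the desired label and this label has the form $1+r(\theta-c)$. The corners of $\phi$ give $r$ Fourier coefficients at frequencies far too high for one noisy phase to resolve. However, the absolute values of the coefficients sum to less than $1/2$. Hence $1+r$ is a *convex* combination of the functions $1+\frac12\cos(2\pi j\theta+\psi)$, and each sample needs only one frequency $j$. When $j$ is large, we use a second LWE sample to prescribe $ju\bmod1$. This barely moves $u$, so the information in the first sample survives.

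To remove the dependence on $\sigma$, we add up independent waves with geometrically increasing amplitudes. The smallest waves have amplitude below $\sigma$, so the label noise lets us replace them by random variables. These variables then serve as the noise for waves twice as large, and so on. Every step sees noise at least comparable to its signal. Using one pseudorandom output as the noise for the next resembles the chaining in [Kim20]. Here the outputs are only summed, so one hidden layer suffices.

## 4. LWE Reduction to Lipschitz Periodic Neurons without Flooding

For $s\in\mathbb Z^d$ with $s_d=1$ and a density $\nu$ on $\mathbb T$, let $H_s(\nu)$ be the law on $\mathbb T^d$ with density $\nu(\langle s,u\rangle)$. Adding an independent $\zeta\mathbf e_d$ to a sample convolves $\nu$ with the law of $\zeta$.

We first turn one LWE instance into an unlimited supply of samples from $H_s(G_\alpha)$. Such distributions appear in [Reg04], and the rerandomization is standard [GPV08, ACPS09]. We give a proof because we need exponentially small error.

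**Lemma 4.1.** *Let $1\le t\le d$, $\beta=\sqrt{t+\log q}$ and $q\ge4\beta E$. Given $(A,b)$, one can efficiently sample from a law $\mu$ on $\mathbb T^d$ such that the following holds with probability at least $1-q^{-d}$ over the instance. In the null case, $\mu$ is within $e^{-t}$ of uniform. In the planted case, it is within $e^{-t}$ of $H_s(G_\alpha)$, where*
$$\alpha=\frac\beta q\sqrt{\|e\|^2+16\|s'\|^2+16E^2}\le\frac{6\beta E}q.$$

*Proof.* Draw $r\in\mathbb Z^M$ with probability proportional to $e^{-\|r\|^2/2\beta^2}$. Output $(Ar,-\langle b,r\rangle)/q+\zeta\bmod1$, where $\zeta$ has independent centered Gaussian coordinates. The first $n$ have standard deviation $4\beta/q$, and the last has standard deviation $4\beta E/q$. By Poisson summation, for $(v,j)\in\mathbb Z^n\times\mathbb Z$,
$$\hat\mu(v,j)=\omega(v,j)\,D\Big(\frac{A^\top v-jb}q\Big),$$
where
$$\omega(v,j)=e^{-32\pi^2\beta^2(\|v\|^2+E^2j^2)/q^2},\qquad D(z)=\mathbb E e^{2\pi i\langle r,z\rangle}=\prod_{i=1}^M\frac{\sum_le^{-2\pi^2\beta^2(z_i-l)^2}}{\sum_le^{-2\pi^2\beta^2l^2}}\in[0,1].$$
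We bound total variation by the $\ell_1$ distance between Fourier coefficients.

Call $(v,j)$ *aligned* if $(v,j)\equiv0\pmod q$ in the null case, and if $v\equiv js'\pmod q$ in the planted case. For any other frequency, $A^\top v-jb$ is uniform in $\mathbb Z_q^M$. The expectation of its factor $D$ is therefore $\Pr[r\equiv0\bmod q]\le2^{-M}\le q^{-3d}$. Also $\sum\omega(v,j)\le q^d$. By Markov's inequality, the non-aligned coefficients sum to at most $q^{-d}$ with probability at least $1-q^{-d}$.

In the null case, the nonzero aligned coefficients sum to $O(de^{-32\pi^2\beta^2})$, which proves the claim.

In the planted case, write $v=js'+ql$ with $l\in\mathbb Z^n$, and put $K=q/(4E)$. The target law has coefficient $e^{-2\pi^2\alpha^2j^2}$ at $js$ and zero elsewhere. There are three ranges.

- *$|j|>K$.* A Gaussian sum over a shifted lattice is largest at shift zero. Hence $\sum_l\omega(js'+ql,j)\le2e^{-2\pi^2\beta^2j^2/K^2}$, and this range contributes $O(Ke^{-2\pi^2\beta^2})$. So does the target, since $\alpha\ge\beta/K$.
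- *$|j|\le K$ and $l\ne0$.* Here $\|js'/q\|_\infty\le1/4$, so $\|v/q\|\ge\|l\|/2$. This range contributes $O(Kde^{-8\pi^2\beta^2})$.
- *$|j|\le K$ and $l=0$.* The argument of $D$ is $z=-je/q$, with $\|z\|_\infty\le1/4$. Each factor of $D$ is within $O(e^{-11\beta^2})$ of $e^{-2\pi^2\beta^2z_i^2}$. Thus $\hat\mu(js)=e^{-2\pi^2\alpha^2j^2}+O(Me^{-11\beta^2})$.

The total is $q^{-d}+O(qMe^{-11\beta^2})\le e^{-t}$. ∎

The next lemma imposes one oscillation, of arbitrarily high frequency, inside a Gaussian window. Its second case is related to modulus switching [BLP+13].

**Lemma 4.2.** *Let $\|s\|\le\gamma$ and $16\alpha\gamma\tau_0\le\rho\le1$. There is an efficient procedure that takes $\alpha,\rho,\|s\|$, an integer $j$, a real $\psi$, and two independent samples of $H_s(G_\alpha)$, and has output sub-density*
$$\tfrac12G_\rho(\theta)\big(1+\tfrac12\cos(2\pi j\theta+\psi)\big),\qquad\theta=\langle s,u\rangle.\tag{4.1}$$
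*If the two samples are instead uniform, its output conditioned on success is uniform, and its success probability is within $e^{-d}$ of the integral of (4.1) over $\theta\in\mathbb T$.*

*Proof.* By changing the sign of $\psi$, we may assume $j\ge0$. Put $\rho_1^2=\rho^2-\alpha^2$ and $\eta=\rho_1^2/\rho^2\ge1/2$. Let $a$ be the first sample.

**Case I: $j\le1/(8\alpha)$.** Let $\kappa=e^{-2\pi^2j^2\alpha^2/\eta}\ge e^{-\pi^2/16}>1/2$. Draw $\zeta\sim N(0,\rho_1^2)$, and output $a+\zeta\mathbf e_d$ with probability
$$\tfrac12\Big(1+\frac1{2\kappa}\cos(2\pi j\zeta/\eta+\psi)\Big)\in[0,1].$$
The output sub-density, as a function of $\theta$, is the convolution of $G_\alpha$ with the sub-density of the accepted $\zeta$.

To compute it, take an independent $\zeta'\sim N(0,\alpha^2)$. Given $\zeta+\zeta'=\theta$, the law of $\zeta$ is $N(\eta\theta,\eta\alpha^2)$. The conditional mean of $\cos(2\pi j\zeta/\eta+\psi)$ is therefore $\kappa\cos(2\pi j\theta+\psi)$. So on acceptance, $\zeta+\zeta'$ has sub-density $\frac12g_\rho(\theta)(1+\frac12\cos(2\pi j\theta+\psi))$. Reducing modulo 1 gives (4.1).

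If $a$ is uniform, then so is the output, and the acceptance probability is unchanged.

**Case II: $j>1/(8\alpha)$.** The function $h(\theta)=1+\frac12\cos(2\pi\theta+\psi)$ is the convolution of $G_\alpha$ with $1+\frac12e^{2\pi^2\alpha^2}\cos(2\pi\theta+\psi)$. The latter is a density because $\alpha\le1/16$. Shifting the second sample accordingly gives $a'\sim H_s(h)$.

Put $\tau=j\rho_1/\|s\|\ge\rho/(16\alpha\gamma)\ge\tau_0$. Compute
$$z=\mathrm{Lift}_\tau(a'-ja),\qquad u=a+z/j\bmod1,$$
and output $u$ if the lift succeeds. By (2.1), the pair $(a,z)$ has sub-density
$$\tfrac12\,G_\alpha(\langle s,a\rangle)\,g_\tau(z)\,h(\langle s,ja+z\rangle).$$
The last factor equals $h(j\langle s,u\rangle)$, so it depends only on $u$. Under the density $G_\alpha(\langle s,a\rangle)g_\tau(z)$, the point $u$ has law $H_s(G_\rho)$, because $\langle s,z/j\rangle\sim N(0,\rho_1^2)$. This proves (4.1).

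For uniform samples, $(a,z)$ has sub-density $\frac12g_\tau(z)$. Then $u$ is uniform and the success probability is $\frac12$. The integral of (4.1) differs from $\frac12$ by at most $e^{-2\pi^2\rho^2j^2}\le e^{-d}$, since $\rho j\ge2\gamma\ge2\sqrt d$. ∎

Call a positive density $p$ on $\mathbb R$ *$L$-log-Lipschitz* if $\log p$ is $L$-Lipschitz. The following theorem replaces the flooding lemma of [LZZ24]. Its error is $O(e^{-t})$, while the modulus is only polynomial in $t$.

**Theorem 4.3.** *Let $\varphi:\mathbb T\to\mathbb R$ be 1-Lipschitz, and let $W$ have an $L$-log-Lipschitz density $p$, with $L\ge1$. Assume that $\varphi$ and $\log p$ are efficiently computable and that $W$ is efficiently samplable. Let $1\le t\le d$ and*
$$q\ge CL\gamma E\sqrt{t(t+\log q)\log d}.\tag{4.2}$$
*There is a sampler that takes $(A,b)$ and integer guesses for $\|s\|^2\in[1,\gamma^2]$ and $\|e\|^2\in[0,E^2]$, and runs in time $\mathrm{poly}(d,e^t)$. With probability at least $1-q^{-d}$ over the instance, its output law is within $O(e^{-t})$ of the law of*

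- *$(u,\varphi(\langle s,u\rangle)+W)$ in the planted case with correct guesses;*
- *$(u,\varphi(c)+W)$ in the null case with any guesses.*

*Here $u\in\mathbb T^d$ and $c\in\mathbb T$ are uniform, and $u,c,W$ are independent.*

### 4.1 Proof of Theorem 4.3

Set $\ell=1/(12L)$ and $\rho=\ell/\sqrt{2t}$. Compute $\alpha$ from the guesses as in Lemma 4.1. By (4.2), the hypotheses of Lemmas 4.1 and 4.2 hold.

Let $\chi:\mathbb T\to[-\ell,\ell]$ equal $\theta$ on $[-\ell,\ell]$, vanish outside $[-2\ell,2\ell]$, and be linear in between. It is 1-Lipschitz. For $c\in\mathbb T$ and $y\in\mathbb R$, define
$$r(\theta)=\frac{p(y-\varphi(c+\chi(\theta)))}{p(y-\varphi(c))}-1.$$
This function is supported on an interval of length $4\ell$. It satisfies $|r|\le e^{1/12}-1\le1/6$, and $|r'|\le2L$ almost everywhere. By Cauchy–Schwarz and Parseval,
$$\sum_j|\hat r(j)|\le\big(\|r\|_2^2+\ell^2\|r'\|_2^2\big)^{1/2}\Big(\sum_j\frac1{1+4\pi^2\ell^2j^2}\Big)^{1/2}\le\Big(\frac{2\ell}9\cdot\frac1\ell\Big)^{1/2}<\frac12.\tag{4.3}$$
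Since $r$ is real, we obtain the convex combination
$$1+r(\theta)=\Big(1-2\sum_j|\hat r(j)|\Big)\cdot1+\sum_j2|\hat r(j)|\Big(1+\tfrac12\cos\big(2\pi j\theta+\arg\hat r(j)\big)\Big).\tag{4.4}$$
The constant function 1 corresponds to $(j,\psi)=(0,\pi/2)$.

*Definition of the sampler.* Repeat the following trial until it succeeds.

1. Draw $c$ uniformly, draw $W\sim p$, and set $y=\varphi(c)+W$.
2. Draw $(j,\psi)$ according to the weights in (4.4).
3. Run Lemma 4.2 on two samples from Lemma 4.1. If it returns $u_0$, output $(u_0+c\,\mathbf e_d,\,y)$.

*Correctness.* Suppose first that the samples of Lemma 4.1 and the draw in step 2 are exact.

In the planted case, write $\theta=\langle s,u\rangle$. One trial has output sub-density
$$\frac12\int_{\mathbb T}p(y-\varphi(c))\,G_\rho(\theta-c)\,(1+r(\theta-c))\,dc=\frac12\int_{\mathbb T}G_\rho(\zeta)\,p\big(y-\varphi(\theta-\zeta+\chi(\zeta))\big)\,d\zeta.$$
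So the trial succeeds with probability $\frac12$. On success, $u$ is uniform and $y$ is distributed as $\varphi(\theta-\zeta+\chi(\zeta))+W$, with an independent $\zeta\sim N(0,\rho^2)$. This is the desired label unless $|\zeta|>\ell$, an event of probability at most $e^{-t}$.

In the null case, Lemma 4.2 shows that the output $u$ is uniform and independent of $y$. It also shows that the sub-density of $y$ is within $e^{-d}$, in $L^1$, of
$$\frac12\iint G_\rho(\zeta)\,p\big(y-\varphi(c+\chi(\zeta))\big)\,dc\,d\zeta=\frac12\int p(y-\varphi(c))\,dc.$$
This does not require the guesses to be correct.

The expected number of trials is $O(1)$. Using the actual samples of Lemma 4.1 therefore adds error $O(e^{-t})$, as does stopping after $O(t)$ trials.

*Implementation of step 2.* The calculation in (4.3) gives $\sum_{|j|>J}|\hat r(j)|\le(\ell J)^{-1/2}$. We may thus restrict to $|j|\le J=\lceil e^{2t}/\ell\rceil$. For these $j$,
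$$\hat r(j)/\ell=\int_{-2}^2r(\ell z)e^{-2\pi ij\ell z}\,dz$$
has absolute value at most 1 and an $O(e^{2t})$-Lipschitz integrand. It can be computed to accuracy $e^{-Ct}$ with $e^{O(t)}$ evaluations.

Since $J\ell=O(e^{2t})$, averaging over $e^{O(t)}$ uniform values of $j$ estimates $\sum_{|j|\le J}|\hat r(j)|$ to within $e^{-t}$, except with probability $e^{-t}$. If the estimate is below $2e^{-t}$, we use the constant term of (4.4). Otherwise we choose between the constant term and the sum using the estimate, and draw $j$ by rejection sampling in $e^{O(t)}$ attempts. The added error is $O(e^{-t})$. ∎

## 5. The Exponential Hardness of Learning One Hidden Layer Neural Networks

We apply Theorem 4.3 with two kinds of noise.

**Lemma 5.1.** *Let $t\ge8$ be an integer. Each of the following laws is within $e^{-t}$ of an explicit $L$-log-Lipschitz density:*

1. *$N(0,\sigma^2)$, with $L=\sqrt{2t}/\sigma$;*
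2. *a sum of $t$ independent uniform variables on an interval of length $\lambda$, with $L=t/\lambda$.*

*Proof.* Both densities $p$ are symmetric and log-concave. Outside a central interval, replace $\log p$ by its tangent lines at the endpoints. If an endpoint $z_0$ has slope $\pm L_0$, the new logarithm is $L_0$-Lipschitz. The new function dominates $p$ and has mass at most $1+2p(z_0)/L_0$. After normalizing, it suffices to check that $2p(z_0)/L_0\le e^{-t}$.

For the Gaussian, take $z_0=\sigma\sqrt{2t}$. For the sum, rescale the variables to $[0,1]$ and use the interval $[1,t-1]$. Since $p(z)=z^{t-1}/(t-1)!$ on $[0,1]$, we have $L_0=t-1$ and $2p(1)/L_0=2/((t-1)(t-1)!)\le e^{-t}$. ∎

For an integer $R$, let $\phi_R=\phi\cdot\mathbf 1_{[-R,R]}$. By [LZZ24, Lemma 5.1], $\phi_R(z)$ is a linear combination of $4R+2$ functions $(z+b)_+$, with coefficients in $\{\pm1,\pm2\}$ and $|b|\le R$.

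**Theorem 5.2.** *Consider a $(\gamma,E)$-LWE problem with $\gamma=O(d)$. Let $\mathcal A$ be an algorithm with time $T$, and put*
$$t=\lceil C\log(dT/\varepsilon)\rceil,\qquad R=\lceil\gamma\sqrt{2t\log d}\,\rceil,\qquad P=\lceil\log_2(1/\sigma)\rceil.$$
*Here $C$ may depend on the polynomials bounding $E$ and $P$. Assume that $t\le d$ and that one of the following holds.*

*(a) $\mathcal A$ $\varepsilon$-weakly learns $\mathcal F_{(4R+2)t(P+1)}$ at noise $\sigma$, and (4.2) holds with $L=4t$.*

*(b) $\mathcal A$ $\varepsilon$-weakly learns $\mathcal F_{4R+2}$ or $\mathcal P$ at noise $\sigma$, and (4.2) holds with $L=\sqrt{2t}/\sigma$.*

*Then the LWE problem can be solved in time $\mathrm{poly}(dT/\varepsilon)$.*

*Proof.* In case (a), let $N=t(P+1)$. Divide $1,\dots,N$ into $P+1$ consecutive blocks of size $t$. Let the amplitude $\lambda_i$ equal $2^{-P},2^{-P+1},\dots,1$ on the successive blocks. In case (b), let $N=1$ and $\lambda_1=1$.

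For $0\le i\le N$, define an experiment $\mathcal H_i$. It draws independent secrets $s_{i+1},\dots,s_N$ once. It then produces independent samples $(u,y)$, with $u\in\mathbb T^d$ uniform and
$$y=\xi+\sum_{l\le i}\lambda_lU_l+\sum_{l>i}\lambda_l\,\phi(\langle s_l,u\rangle).$$
The variables $\xi\sim N(0,\sigma^2)$ and $U_l\sim U[-\frac14,\frac14]$ are fresh in each sample. Note that $U_l$ has the law of $\phi(c)$ for uniform $c$.

**Step 1: a test separating $\mathcal H_0$ from $\mathcal H_N$.** Let $m=T+\lceil CN^4/\varepsilon^2\rceil$. The test $\mathcal T$ takes $4m$ samples and replaces each $u$ by $x=\mathrm{Lift}_{\tau_0}(u)/\tau_0$. It keeps the first $m$ successes, and rejects if there are fewer. It runs $\mathcal A$ on $T$ of them and clips the resulting $h$ to $[-N,N]$. It accepts if the average of $h(x)y$ over the others is at least $\varepsilon/4$.

By (2.1), each lift succeeds with probability $\frac12$. On success, $x\sim N(0,I_d)$ and $\tau_0x\equiv u\pmod1$. Under $\mathcal H_0$, the label equals $f(x)+\xi$ for
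$$f(x)=\sum_{l=1}^N\lambda_l\,\phi_R(\tau_0\langle s_l,x\rangle),$$
unless some $|\tau_0\langle s_l,x\rangle|$ exceeds $R$. That event has probability at most $Ne^{-t}$ per sample. The function $f$ lies in the class learned by $\mathcal A$. For the class $\mathcal P$, we omit the truncation.

Two secrets are either equal or linearly independent, since both end in 1. For uniform $u$, the centered variables $\phi(\langle s_l,u\rangle)$ are therefore pairwise equal or independent. Their weighted sum has second moment at least $\lambda_N^2/48=1/48$. The density of $\tau_0x\bmod1$ is $1+o(1)$, and truncation changes the second moment by at most $N^3e^{-t}$. Since $f$ is odd, it follows that $\mathbb Ef=0$ and $\mathrm{Var}f\ge1/100$.

Whenever $\mathcal A$ succeeds, we have $\mathbb E[h(x)f(x)]\ge\varepsilon/2$; clipping does not hurt because $|f|\le N$. Under $\mathcal H_N$, the label is centered and independent of $x$, so $\mathbb E[h(x)y]=0$. In both cases $\mathrm{Var}(h(x)y)\le2N^4$. Let $p_i$ be the acceptance probability of $\mathcal T$ under $\mathcal H_i$. Chebyshev's inequality gives
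$$p_0-p_N\ge1/2.\tag{5.1}$$

**Step 2: simulating adjacent experiments.** For each $1\le i\le N$, we write
$$\xi+\sum_{l<i}\lambda_lU_l\overset{d}=\lambda_iW+Z,$$
with $W$ and $Z$ independent and efficiently samplable, as follows.

- In case (b), take $W=\xi$.
- In case (a) with $i$ in the first block, $\lambda_i\le\sigma$. We split off $\lambda_iW$ from $\xi$, with $W\sim N(0,1)$.
- In case (a) with $i$ in a later block, take $W=\frac12\sum U_l$, summed over the preceding block.

By Lemma 5.1, $W$ is within $e^{-t}$ of an $L$-log-Lipschitz law, for the $L$ in the statement. Given an LWE instance and guesses, draw $s_{i+1},\dots,s_N$. Apply Theorem 4.3 with $\varphi=\phi$, and transform each of its outputs $(u,y')$ into
$$\Big(u,\ \lambda_iy'+Z+\sum_{l>i}\lambda_l\,\phi(\langle s_l,u\rangle)\Big),$$
with a fresh $Z$. A planted instance with correct guesses simulates $\mathcal H_{i-1}$ with $s_i=s$. A null instance with any guesses simulates $\mathcal H_i$. Outside an event of probability $q^{-d}$, the error on $4m$ samples is $O(me^{-t})$.

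**Step 3: the distinguisher.** Choose $i$ and the guesses uniformly. Let $X_1,X_2\in\{0,1\}$ be the outcomes of $\mathcal T$ on two independent runs of this simulation. Let $Y_1,Y_2$ be its outcomes on two independent runs of $\mathcal H_i$, which we can generate ourselves. Answer "planted" with probability
$$\tfrac12+\tfrac12(X_1-Y_1)(X_2-Y_2).$$

Condition on the instance, on $i$ and on the guesses, and put $\Delta=\mathbb EX_1-p_i$. The answer is then "planted" with probability $\frac12+\frac12\Delta^2$. In particular, wrong guesses never push this probability below $\frac12$.

In the null case, $\mathbb E\Delta^2\le O(m^2e^{-2t})+q^{-d}$. In the planted case, the guesses are correct with probability at least $1/(2E^4)$, independently of the instance. Given that they are correct, (5.1) yields
$$\mathbb E\Delta\ge\frac1{2N}-O(me^{-t})-q^{-d}\ge\frac1{4N}.$$
By Jensen's inequality and the choice of $t$, the advantage is $\Omega(E^{-4}N^{-2})=1/\mathrm{poly}(d)$. The running time is $\mathrm{poly}(d,m,e^t)=\mathrm{poly}(dT/\varepsilon)$. ∎

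*Proof of Theorem 3.1.* Use Theorem 2.3(1). Condition (4.2) with $L=4t$ holds for a prime $q=\tilde O(d^2t^2)$. The width required by Theorem 5.2(a) is $O(dt^{3/2}\sqrt{\log d}\,\log(2/\sigma))$. The approximation factor is $\tilde O(q\sqrt n)=\tilde O(d^{5/2}t^2)$. ∎

*Proof of Theorem 3.3(a).* Use Theorems 2.3(1) and 5.2(b), with a prime $q=\mathrm{poly}(d)/\sigma$. ∎

Binary secrets give a bound that is also nearly exponential in the width.

**Corollary 5.3.** *Assume Conjecture 2.1, and let $\sigma,\varepsilon=1/\mathrm{poly}(d)$. Then the class $\mathcal F_d$ of networks of width $d$ cannot be $\varepsilon$-weakly learned at noise $\sigma$ in time $2^{o(d/\log d)}$.*

*Proof.* Use Theorem 2.3(2), with a prime $q=\mathrm{poly}(d)$ satisfying (4.2). Such a learner has $t=o(d/\log d)$. Since $\gamma=\sqrt d$, we get $4R+2\le d$. Theorem 5.2(b) then solves polynomial-factor GapSVP in dimension $\Theta(d/\log d)$ in time $2^{o(d/\log d)}$. ∎

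## 6. A Single Periodic Neuron under Exponentially Small Noise

As in [AHSS17, SZB21], we treat the unknown signs and periods as the coordinates of a short lattice vector. We use $3d$ samples to build the lattice, which allows a union bound over all competing weight vectors.

*Proof of Theorem 3.3(b).* Put $Q=\Gamma d^3$, $\delta=Q^{-12}$, $m=3d$ and $w^*=2w$. With probability $1-o(1)$, all $m$ samples satisfy $\|x_i\|\le2\sqrt d$ and $|\xi_i|\le\delta$. Since $2\phi(\theta)\equiv\pm2\theta\pmod1$, there are signs $\epsilon_i$ with
$$2\epsilon_i(y_i-\xi_i)\equiv\langle w^*,x_i\rangle\pmod1.$$

*The algorithm.* Give $(j,l)\in\mathbb Z^m\times\mathbb Z^m$ the squared length
$$\min_{v\in\mathbb R^d}\Big(\|v\|^2+\|j\|^2+\delta^{-2}\sum_{i=1}^m(\langle v,x_i\rangle-2j_iy_i-l_i)^2\Big).$$
This is an explicit positive definite quadratic form, so it defines a lattice of dimension $6d$. Taking $v=w^*$, $j_i=\epsilon_i$ and suitable $l_i$ shows that $\lambda_1\le d^3$. The oracle therefore returns $(j,l)\ne0$ of length at most $Q$.

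Compute its minimizer $v$, and round $v$ to $\bar v\in\delta\mathbb Z^d$. We claim that $j_1\neq0$ and that one of $\pm\bar v/(2j_1)$ is within $Q^{-3}$ of $w$. The length bound gives $\|v\|\le Q$, $|j_i|\le Q$ and
$$\|\langle\bar v-\epsilon_ij_iw^*,x_i\rangle\|_{\mathbb T}\le4Q\delta\qquad\text{for all }i.\tag{6.1}$$

*Two likely events.* For fixed $z\ne0$ and $\eta>0$, the bound $G_{\|z\|}\le1+1/\|z\|$ gives
$$\Pr\big[\|\langle z,x\rangle\|_{\mathbb T}\le\eta\big]\le2\eta(1+1/\|z\|).\tag{6.2}$$

First, fix a point of $\delta\mathbb Z^d$ of norm at most $Q+1$ whose distance from $aw^*$ is at least $Q^{-3}$ for every integer $|a|\le Q$. For one sample, the probability that this point satisfies (6.1) for some $|j_i|\le Q$ is at most
$$(2Q+1)\cdot8Q\delta(1+Q^3)\le Q^{-6}.$$
There are at most $Q^{14d}$ such points. With probability at least $1-Q^{-4d}$, none of them satisfies (6.1) for all $3d$ samples.

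Second, by (6.2), with probability $1-O(m/Q)$ we have $\|a\langle w^*,x_i\rangle\|_{\mathbb T}>Q^{-2}$ for every $i$ and every integer $1\le|a|\le2Q$.

*Conclusion.* By the first event, $\|\bar v-aw^*\|<Q^{-3}$ for some integer $|a|\le Q$. Then (6.1) gives
$$\|(a-\epsilon_ij_i)\langle w^*,x_i\rangle\|_{\mathbb T}\le4Q\delta+2\sqrt d\,Q^{-3}\le Q^{-2}.$$
By the second event, $\epsilon_ij_i=a$ for all $i$. If $a=0$, then $j=0$ and $|l_i|\le|\langle v,x_i\rangle|+Q\delta<1$, contradicting $(j,l)\ne0$. Hence $|j_1|=|a|\ge1$, which proves the claim.

Since $\phi$ is odd and 1-Lipschitz, the two candidates give opposite hypotheses, one of which has MSE at most $Q^{-6}\le d^{-18}$. The target has variance $\Omega(1)$, so the correlation with $d$ fresh labels identifies the correct sign with probability $1-o(1)$. ∎

## 7. A Matching Algorithm

We combine the elimination method of Blum, Kalai and Wasserman [BKW03] with boosting, as Kalai, Mansour and Verbin [KMV08] did for parities.

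*Proof of Theorem 3.2.*

**Step 1: discretization.** Choose $\Delta=1/\mathrm{poly}(d)$ sufficiently small, and then an integer $Q=\mathrm{poly}(d)$ sufficiently large. Round $x/\Delta$ and $w_i/\Delta$ to integer vectors $X$ and $W_i$. When $\|x\|\le d$, we have $|\langle W_i,X\rangle|<Q/2$ and $\Delta^2\langle W_i,X\rangle=\langle w_i,x\rangle+O(d^3\Delta)$. The event $\|x\|>d$ contributes negligibly to all second moments.

Regard $X$ as an element of $\mathbb Z_Q^d$. Then $f(x)$ is approximated in $L^2$, to any prescribed inverse polynomial accuracy, by
$$F(X)=\sum_{i=1}^k\psi_i(\langle W_i,X\rangle),$$
where the functions $\psi_i:\mathbb Z_Q\to\mathbb R$ are polynomially bounded. Expanding each $\psi_i$ in characters shows that the Fourier coefficients of $F$ have $\ell_1$ norm at most some known $S=\mathrm{poly}(d)$.

Clip the label at a sufficiently large polynomial, which changes it negligibly in $L^2$, and rescale so that the clipped label $Y$ lies in $[-1,1]$. Write $\mathcal L(h)=\mathbb E(Y-h(X))^2$. Up to scaling and negligible terms, this is the MSE plus $\sigma^2$. By Markov's inequality, it suffices to find a random $h:\mathbb Z_Q^d\to[-1,1]$ with $\mathbb E\mathcal L(h)\le\mathcal L(F)+\varepsilon'$, for a given $\varepsilon'=1/\mathrm{poly}(d)$.

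**Step 2: a weak predictor.** Let $\mu_0$ be any law of pairs $(X,Z)$ with $|Z|\le1$. Split the coordinates into $a=\lfloor\frac12\log_2d\rfloor$ blocks. Each block takes at most $V=Q^{\lceil d/a\rceil}=2^{O(d)}$ values.

Define laws $\mu_i$ inductively. Let $\mu_{i-1}^+$ be the equal mixture of $\mu_{i-1}$ and a dummy pair, whose point is uniform on block $i$ and zero elsewhere, and whose label is 0. Draw $(X,Z)\sim\mu_{i-1}$. Then draw $(X',Z')\sim\mu_{i-1}^+$ conditioned on agreeing with $X$ on block $i$. Let $\mu_i$ be the law of $(X-X',ZZ')$. Its points vanish on the first $i$ blocks.

Fix a character $\chi$, and let $\beta_i=\mathbb E_{\mu_i}[Z\chi(X)]$. Let $\pi_v$ and $\pi_v^+$ be the probabilities that block $i$ equals $v$ under $\mu_{i-1}$ and $\mu_{i-1}^+$. Let $z_v=\mathbb E_{\mu_{i-1}}[Z\chi(X)\mathbf 1\{\text{block }i=v\}]$. By Cauchy–Schwarz,
$$\beta_i=\frac12\sum_v\frac{|z_v|^2}{\pi_v^+}\ge\frac12|\beta_{i-1}|^2.$$

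For every $i$ and $v$, store an independent pair from $\mu_{i-1}^+$ conditioned on block $i$ being $v$. To compute $g(X)$, clear the blocks of $X$ in order by subtracting the matching stored points, and output the product of their labels. Starting from $\mu_0$, this process produces the laws $\mu_1,\dots,\mu_a$ and ends at the point 0. Averaging also over the stored pairs, we get
$$\mathbb E[Zg(X)]=\beta_a\ge2(|\beta_0|/2)^{2^a}\qquad\text{for every }\chi.\tag{7.1}$$

To obtain $m\ge V^2$ independent samples of $\mu_i$, draw $m$ samples of $\mu_{i-1}$ and a pool of $8m$ samples of $\mu_{i-1}^+$. Match each of the former with the next unused pool element having the same block value. Since $\pi_v^+\ge\max\{\pi_v/2,1/(2V)\}$, a Chernoff bound shows that the pool suffices except with probability $2Ve^{-V/3}$. Likewise, $V^2$ samples of $\mu_{i-1}^+$ contain every block value except with probability $Ve^{-V/2}$. Thus $g$ can be built from $O(9^aV^2)=2^{O(d)}$ samples of $\mu_0$. The failure probability is negligible even over $2^{O(d)}$ uses.

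**Step 3: boosting.** Given the current $h$, apply Step 2 with $Z=(Y-h(X))/2$. Let $c=\mathbb E[ZF(X)]/S$. Some character has $|\beta_0|\ge|c|$. Put
$$c_0=\varepsilon'/(8S),\qquad\kappa=(c_0/2)^{2^a-1}\ge2^{-O(\sqrt d\log d)}.$$
Treating $c\le c_0$ and $c>c_0$ separately, (7.1) gives $\mathbb E[Zg]\ge\kappa(c-c_0)$. Hence $\tilde g=Sg/\kappa$ satisfies
$$\mathbb E[(Y-h)\tilde g]\ge\mathbb E[(Y-h)F]-\varepsilon'/4.$$

Let $D=S/\kappa+1$ and $\lambda=\varepsilon'/(4D^2)$. Let $h'$ be $h+\lambda(\tilde g-h)$ clipped to $[-1,1]$. Since $2\mathbb E[(Y-h)(F-h)]\ge\mathcal L(h)-\mathcal L(F)$, expanding the square gives
$$\mathbb E\mathcal L(h')-\mathcal L(F)\le(1-\lambda)\big(\mathcal L(h)-\mathcal L(F)\big)+\tfrac34\lambda\varepsilon'.$$
Start from $h=0$ and use fresh samples in every round. After $\lceil\lambda^{-1}\log(4/\varepsilon')\rceil=2^{o(d)}$ rounds, the expected excess loss is at most $\varepsilon'$. Training and evaluation both take time $2^{O(d)}$. ∎

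## 8. Conclusions

Under the exponential quantum hardness of $n^5$-GapSVP, learning polynomial-size one hidden layer networks with Gaussian inputs takes time $2^{\Theta(d)}$ at every Gaussian noise level $2^{-\mathrm{poly}(d)}\le\sigma\le1$. A single periodic neuron behaves differently. Its complexity follows that of lattice approximation with factor $\sigma^{-\Theta(1)}$, up to polynomial factors in $d$, and becomes polynomial at $\sigma=2^{-Cd}$.

Two cases lie outside our proof. The construction needs a positive noise level to start from, so it does not cover $\sigma=0$. At width exactly $d$, a factor $\log d$ separates the exponents in Corollary 5.3 and Theorem 3.2.
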